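\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\scrH}{\mathscr{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ov}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GQR}{$\mathrm{\Gamma}$QR}
\newcommand{\GLan}{$\mathrm{\Gamma}$-Lanczos}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the \GLan\ Decomposition and a Corrected Convergence Bound
for Bethe-Salpeter Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

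\begin{abstract}
Guo, Li and Zhou proved that, when certain leading minors are nonzero, the \GQR\
factorization of a structured Krylov matrix reduces a possibly indefinite Bethe-Salpeter
matrix to a form with tridiagonal and diagonal blocks. We give a short proof of this theorem
under the same hypotheses. It rests on one equivalence between two lists of congruences,
which also yields the converse and the essential uniqueness of unreduced decompositions.
We then treat their convergence bound, which concerns a diagonalizable matrix with a dominant
quadruple of complex eigenvalues and a nondegenerate initial vector. An $8\times8$ example
shows that the constant $\sqrt2$ in the arXiv version of that bound is too small. We prove the
bound with factors smaller than $2$, and the example shows that these factors are optimal
after two steps.
\end{abstract}

\begin{keyword}
Bethe-Salpeter eigenvalue problem \sep \GQR\ factorization \sep \GLan\ decomposition
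\sep Krylov subspace
\end{keyword}

\end{frontmatter}

\section{Introduction}

The \emph{Bethe-Salpeter eigenvalue problem} (BSEP) asks for the eigenpairs of
\begin{equation}\label{bsep}
\scrH=\begin{bmatrix}A&B\\-\ov B&-\ov A\end{bmatrix},\qquad
A^H=A\in\C^{n\times n},\quad B^T=B\in\C^{n\times n}.
\end{equation}
Such matrices describe electron-hole excitations in many-body physics \cite{ORR}. They are
often very large, so one wants Krylov methods whose projected matrices keep the structure
of \eqref{bsep}.

Much of the literature assumes that $\Gamma_0\scrH$ is positive definite, where
$\Gamma_0=\diag(I_n,-I_n)$; see \cite{GMG,Shao} for Lanczos methods and \cite{SS} for an
LOBPCG method. For real $A$ and $B$, Johnson, Bertsch and Hazelton \cite{JBH} gave a Lanczos
recurrence in the indefinite product defined by $\Gamma_0$, and observed that it is a block
method acting on a vector and its conjugate partner. Also in the real case, Li, Li and Lin
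\cite{LLL} introduced the \GQR\ algorithm and an implicit $\Gamma$-orthogonality theorem.

Guo, Li and Zhou \cite{GLZ} treated the complex problem without definiteness. Their \GLan\
algorithm is founded on a decomposition theorem \cite[Theorem~4.3]{GLZ}, which derives a
short recurrence from the \GQR\ factorization $K_{2k+2}=Q_{2k+2}R_{2k+2}$ of a Krylov matrix
whose Gram matrix has nonzero structured leading minors. Their proof multiplies $R_{2k+2}$,
a signed shift matrix and the block inverse of $R_{2k}$, splits the product into two parts,
and follows the zero pattern of each part. The converse is proved by a second computation,
with products of truncations of the reduced matrix, and uniqueness by a third. We know of
no other proof of these results in the complex indefinite case.

The main purpose of this paper is a simpler proof of the decomposition theorem, with the same
hypotheses and all six conclusions. We work modulo the span of the earlier basis vectors and
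their partners. The Krylov factorization and the recurrence then become two lists of
congruences, and one application of $\scrH$ shows that the lists are equivalent
(Lemma~\ref{key}). This replaces the matrix products in both directions and also gives
uniqueness. The inverse of $R_{2k}$ plays no part in deriving the recurrence; we compute it
only because it occurs in the statement. The tools are classical. Nested Krylov subspaces
are the usual way to understand the Hermitian Lanczos process \cite{GVL,Parlett}, and the
last step, that a Hermitian Hessenberg matrix is tridiagonal, is used in \cite{GLZ} too.

We also consider the convergence theorem \cite[Theorem~4.10]{GLZ}, which concerns a
diagonalizable $\scrH$ with a dominant quadruple of complex eigenvalues and an initial vector
satisfying a nondegeneracy condition. That theorem cannot be proved as stated, because its
constant $\sqrt2$ is too small. Under the same hypotheses we prove it with factors between
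$\sqrt2$ and $2$, and we show that they cannot be lowered for $k=2$. The proof uses the same
four Krylov vectors as \cite{GLZ}; approximation of eigenvectors by polynomials applied to a
starting block is standard, see \cite{Saad}. All references to statements in \cite{GLZ} are
to the arXiv version, and none of its results is used in our proofs. The convergence of the
\GQR\ iteration is not discussed here.

Section~\ref{sec:pre} fixes the definitions and proves three elementary lemmas.
Section~\ref{sec:lan} contains the decomposition theorem, its converse and the convergence
bound. The example is in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\paragraph{\bf Notations}
We write $e_j$ for the $j$-th coordinate vector, $\imath=\sqrt{-1}$, and
$\Pi=\left[\begin{smallmatrix}0&I_n\\I_n&0\end{smallmatrix}\right]$. The \emph{partner} of a
vector or matrix $X$ with $2n$ rows is $X^\sharp=\Pi\ov X$. Thus $(X^\sharp)^\sharp=X$,
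$(XC)^\sharp=X^\sharp\ov C$ and $(X^\sharp)^H=X^T\Pi$. We put $\ip xy=x^H\Gamma_0y$. In
Sections~\ref{sec:pre} and~\ref{sec:lan}, orthogonality and Gram matrices refer to this form.

\section{Definitions and Preliminaries}\label{sec:pre}

The definitions below are those of \cite{LLL,GLZ}, written in terms of partners.

\begin{definition}
Let $U=[u_1,\dots,u_m]$ and $V=[v_1,\dots,v_m]$ have $2n$ rows, and put $Q=[U,U^\sharp]$ and
$G=[V,V^\sharp]$.
\begin{enumerate}
\item $Q$ is \emph{$\Gamma$-orthonormal} if $Q^H\Gamma_0Q=\diag(D,-D)$, where
$D=\diag(\delta_1,\dots,\delta_m)$ and $\delta_j=\pm1$.
\item A matrix is \emph{$\Pi^+$-upper triangular} if it has the form
\begin{equation}\label{R}
R=\begin{bmatrix}R_t&\ov R_s\\R_s&\ov R_t\end{bmatrix}
\end{equation}
with $R_t$ upper triangular and $R_s$ strictly upper triangular. The diagonal entries of
$R_t$ are denoted by $\tau_1,\dots,\tau_m$.
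\item $G=QR$ is a (skinny) \emph{\GQR\ factorization} if $Q$ is $\Gamma$-orthonormal and $R$
is $\Pi^+$-upper triangular.
\item The $j$-th \emph{$\Pi^-$-leading principal minor} of $G^H\Gamma_0G$ is the Gram
determinant of $v_1,\dots,v_j,v_1^\sharp,\dots,v_j^\sharp$.
\end{enumerate}
\end{definition}

With $U$ we associate the subspaces
\[
\cS_0=\{0\},\qquad \cS_j=\Span\{u_1,\dots,u_j,u_1^\sharp,\dots,u_j^\sharp\},
\]
each of which is closed under taking partners. For $R$ as in \eqref{R}, the equation $G=QR$
consists of $V=UR_t+U^\sharp R_s$ and its partner. Hence $G=QR$ for some $\Pi^+$-upper
triangular $R$ with diagonal entries $\tau_j$ if and only if
\begin{equation}\label{columns}
v_j\in\tau_ju_j+\cS_{j-1},\qquad j=1,\dots,m.
\end{equation}

\begin{lemma}\label{sym}
The matrix $\Gamma_0\scrH$ is Hermitian and $\Pi\Gamma_0\scrH$ is symmetric. Moreover,
\[
\scrH x^\sharp=-(\scrH x)^\sharp,\qquad \ip{x^\sharp}{x}=0,\qquad
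\ip{x^\sharp}{y^\sharp}=-\ov{\ip xy}.
\]
\end{lemma}
\begin{proof}
We have $\Gamma_0\scrH=\left[\begin{smallmatrix}A&B\\ \ov B&\ov A\end{smallmatrix}\right]$ and
$\Pi\Gamma_0\scrH=\left[\begin{smallmatrix}\ov B&\ov A\\A&B\end{smallmatrix}\right]$. The three
identities follow from $\scrH\Pi=-\Pi\ov\scrH$, $(\Pi\Gamma_0)^T=-\Pi\Gamma_0$ and
$\Pi\Gamma_0\Pi=-\Gamma_0$, respectively.\qed
\end{proof}

\begin{lemma}\label{inv}
Let $R$ be as in \eqref{R} with all $\tau_j\neq0$, and put
$M=R_t-\ov R_s\ov R_t^{-1}R_s$. Then $M$ and $R$ are nonsingular, and
\begin{equation}\label{Rinv}
R^{-1}=\begin{bmatrix}M^{-1}&-M^{-1}\ov R_s\ov R_t^{-1}\\
-\ov M^{-1}R_sR_t^{-1}&\ov M^{-1}\end{bmatrix}.
\end{equation}
The $(1,1)$ block is upper triangular with diagonal entries $1/\tau_j$, and the $(1,2)$ block
is strictly upper triangular.
\end{lemma}
\begin{proof}
$M-R_t$ is strictly upper triangular, and
$\left[\begin{smallmatrix}I&-\ov R_s\ov R_t^{-1}\\-R_sR_t^{-1}&I\end{smallmatrix}\right]R
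=\diag(M,\ov M)$.\qed
\end{proof}

The next lemma is the Gram-Schmidt process for pairs; compare \cite{JBH,SS} and
\cite[Theorem~3.2]{GLZ}. It serves only to show that the factorization assumed in
Theorem~\ref{main} exists.

\begin{lemma}\label{GS}
If no $\Pi^-$-leading principal minor of $G^H\Gamma_0G$ is zero, then $G$ has a \GQR\
factorization.
\end{lemma}
\begin{proof}
Suppose that $u_1,\dots,u_{j-1}$ have been found. The form is nondegenerate on $\cS_{j-1}$,
so some $z\in v_j+\cS_{j-1}$ is orthogonal to $\cS_{j-1}$. By Lemma~\ref{sym}, $z^\sharp$ is
orthogonal to $\cS_{j-1}$ and to $z$, and $\ip{z^\sharp}{z^\sharp}=-\ip zz$. If $\ip zz=0$,
the form has rank $2j-2$ on $\cS_{j-1}+\Span\{z,z^\sharp\}$, and the $j$-th minor is zero. So
we may take $\tau_j=|\ip zz|^{1/2}$ and $u_j=z/\tau_j$.\qed
\end{proof}

\section{\GLan\ Theory}\label{sec:lan}

\subsection{\GLan\ decomposition}

\begin{definition}
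For $q_1\in\C^{2n}$, the \emph{$\Pi$-Krylov matrix} is
\[
K_{2k}(\scrH,q_1)=[V,V^\sharp],\qquad V=[q_1,\scrH q_1,\dots,\scrH^{k-1}q_1].
\]
Its range $\cK_{2k}(\scrH,q_1)$ is the \emph{$\Pi$-Krylov subspace}.
\end{definition}

The following equivalence is the key step. It requires no orthogonality.

\begin{lemma}\label{key}
Let $u_1,\dots,u_{k+1}\in\C^{2n}$, let $\tau_1,\dots,\tau_{k+1}$ be nonzero scalars, and let
$q_1=\tau_1u_1$. Then the conditions
\begin{align}
\scrH^{j-1}q_1&\in\tau_ju_j+\cS_{j-1},&& j=1,\dots,k+1,\tag{a$_j$}\\
\intertext{all hold if and only if the following conditions all hold:}
\scrH u_j&\in\frac{\tau_{j+1}}{\tau_j}\,u_{j+1}+\cS_j,&& j=1,\dots,k.\tag{b$_j$}
\end{align}
\end{lemma}
\begin{proof}
Condition (a$_1$) is given. Let $j\le k$, and suppose that (a$_j$) holds and that (b$_i$)
holds for all $i<j$. Since $\scrH u_i^\sharp=-(\scrH u_i)^\sharp$, the conditions (b$_i$) give
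$\scrH\cS_{j-1}\subseteq\cS_j$. Applying $\scrH$ to (a$_j$) therefore gives
\[
\scrH^jq_1\in\tau_j\scrH u_j+\cS_j .
\]
Thus (a$_{j+1}$) is equivalent to (b$_j$), and both implications follow by induction.\qed
\end{proof}

For $m=k,k+1$, write $U_m=[u_1,\dots,u_m]$, $Q_{2m}=[U_m,U_m^\sharp]$,
$D_m=\diag(\delta_1,\dots,\delta_m)$ and $\Gamma_{2m}=\diag(D_m,-D_m)$.

\begin{theorem}[{\cite[Theorem~4.3]{GLZ}}]\label{main}
Let $K=K_{2k+2}(\scrH,q_1)$, and assume that no $\Pi^-$-leading principal minor of
$K^H\Gamma_0K$ is zero. Let $K=Q_{2k+2}R_{2k+2}$ be any \GQR\ factorization, with
$Q_{2k+2}^H\Gamma_0Q_{2k+2}=\Gamma_{2k+2}$. Form $R_{2k}$ by deleting rows and columns $k+1$
and $2k+2$ of $R_{2k+2}$. Then
\begin{enumerate}
\item[{\em(i)}] $R_{2k}$ is nonsingular with inverse given by \eqref{Rinv}, whose $(1,1)$
block is upper triangular and whose $(1,2)$ block is strictly upper triangular;
\item[{\em(ii)}] $K_{2k}(\scrH,q_1)=Q_{2k}R_{2k}$;
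\item[{\em(iii)}] $Q_{2k}^H\Gamma_0Q_{2k}=\Gamma_{2k}$;
\item[{\em(iv)}] there are an unreduced tridiagonal $T_{11}\in\C^{k\times k}$ and a diagonal
$T_{21}\in\C^{k\times k}$ such that
\begin{gather}
\scrH Q_{2k}=Q_{2k+2}\widetilde T_{2k},\qquad
\widetilde T_{2k}=\begin{bmatrix}T_{11}&-\ov T_{21}\\ \beta_ke_k^T&0\\
T_{21}&-\ov T_{11}\\0&-\ov\beta_ke_k^T\end{bmatrix},\label{dec}\\
Q_{2k}^H\Gamma_0\scrH Q_{2k}
=\Gamma_{2k}\begin{bmatrix}T_{11}&-\ov T_{21}\\T_{21}&-\ov T_{11}\end{bmatrix},\label{ray}
\end{gather}
where $\beta_k=\zeta_{kk}\tau_{k+1}\ne0$ and $\zeta_{kk}$ is the $(k,k)$ entry of
$R_{2k}^{-1}$;
\item[{\em(v)}] $D_kT_{11}$ is Hermitian; and
\item[{\em(vi)}] $Q_{2k}^H\Gamma_0u_{k+1}=Q_{2k}^H\Gamma_0u_{k+1}^\sharp=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{columns}, the factorization gives (a$_1$), \dots, (a$_{k+1}$). If some $\tau_j$ were
zero, then $2j$ columns of $K$ would lie in $\cS_{j-1}$, which is impossible because
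$K^H\Gamma_0K$ is nonsingular. Lemma~\ref{inv} now gives (i) and $\zeta_{kk}=1/\tau_k$. Part (ii)
consists of columns of $K=Q_{2k+2}R_{2k+2}$, and parts (iii) and (vi) are submatrices of
$Q_{2k+2}^H\Gamma_0Q_{2k+2}=\Gamma_{2k+2}$.

Put $\beta_j=\tau_{j+1}/\tau_j\neq0$. By Lemma~\ref{key}, (b$_1$), \dots, (b$_k$) hold. In
matrix form they read
\begin{equation}\label{half}
\scrH U_k=U_kT_{11}+U_k^\sharp T_{21}+\beta_ku_{k+1}e_k^T,
\end{equation}
where $T_{11}$ is upper Hessenberg with subdiagonal $\beta_1,\dots,\beta_{k-1}$ and $T_{21}$ is
upper triangular. Equation \eqref{half} and its partner form \eqref{dec}. Multiplying
\eqref{dec} by $Q_{2k}^H\Gamma_0$ and using (iii) and (vi) gives \eqref{ray}, whose first block
column is
\[
U_k^H(\Gamma_0\scrH)U_k=D_kT_{11},\qquad U_k^T(\Pi\Gamma_0\scrH)U_k=-D_kT_{21}.
\]
By Lemma~\ref{sym}, the first matrix is Hermitian and the second is symmetric. A Hermitian
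Hessenberg matrix with nonzero subdiagonal is unreduced tridiagonal, and a symmetric
triangular matrix is diagonal. This proves (iv) and (v).\qed
\end{proof}

We call \eqref{dec} an \emph{unreduced \GLan\ decomposition} if $Q_{2k+2}$ is
$\Gamma$-orthonormal, $T_{11}$ is unreduced tridiagonal, $T_{21}$ is diagonal and
$\beta_k\neq0$. Reading Lemma~\ref{key} in the other direction gives the converse and the
uniqueness theorem, which correspond to \cite[Theorems~4.4 and~4.5]{GLZ}.

\begin{theorem}\label{converse}
Let \eqref{dec} be an unreduced \GLan\ decomposition.
\begin{enumerate}
\item[{\em(i)}] There is a \GQR\ factorization $K_{2k+2}(\scrH,u_1)=Q_{2k+2}R_{2k+2}$ with
$R_{2k+2}$ nonsingular. In particular, $K_{2k+2}(\scrH,u_1)$ has rank $2k+2$.
\item[{\em(ii)}] If $\scrH\widehat Q_{2k}=\widehat Q_{2k+2}\widehat T_{2k}$ is another unreduced
\GLan\ decomposition with the same first vector, then
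\[
\widehat Q_{2k+2}=Q_{2k+2}\Theta_{2k+2},\qquad
\widetilde T_{2k}=\Theta_{2k+2}\widehat T_{2k}\Theta_{2k}^{-1},
\]
where $\Theta_{2m}=\diag(\theta_1,\dots,\theta_m,\ov\theta_1,\dots,\ov\theta_m)$ and all
$|\theta_j|=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta_1,\dots,\beta_{k-1}$ be the subdiagonal of $T_{11}$, and set $\tau_1=1$ and
$\tau_{j+1}=\beta_j\tau_j$. The first $k$ columns of \eqref{dec} give all (b$_j$), so all
(a$_j$) hold with $q_1=u_1$. Now (i) follows from \eqref{columns} and Lemma~\ref{inv}.

For (ii), suppose that $\widehat u_i=\theta_iu_i$ for $i<j$, so that both decompositions have
the same $\cS_{j-1}$. By (a$_j$), the vector $\widehat\tau_j\widehat u_j-\tau_ju_j$ lies in
$\cS_{j-1}$. It is also orthogonal to $\cS_{j-1}$, hence zero. So $\widehat u_j=\theta_ju_j$
with $\theta_j=\tau_j/\widehat\tau_j$, and $\widehat\delta_j=|\theta_j|^2\delta_j$ forces
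$|\theta_j|=1$. Substitution in \eqref{dec} gives the second formula, since $Q_{2k+2}$ has
full column rank.\qed
\end{proof}

\begin{remark}
The formulas in \cite[Theorem~4.5]{GLZ} contain additional factors $\Gamma_{2k+2}$ and
$\Gamma_{2k}$. These have to be omitted: for $\widehat Q_{2k+2}=Q_{2k+2}$ they would require
$\theta_1\delta_1=1=-\ov\theta_1\delta_1$.
\end{remark}

\subsection{Convergence theorem}\label{sec:conv}

We keep the setting of \cite{GLZ}. Let $\scrH$ have a basis of eigenvectors
$x_1,\dots,x_{2n}$ with $\|x_j\|_2=1$ and eigenvalues $\lambda_j$. Assume that $\lambda_1$ is
neither real nor purely imaginary, and that
\begin{equation}\label{order}
\begin{gathered}
(\lambda_2,\lambda_3,\lambda_4)=(-\lambda_1,\ov\lambda_1,-\ov\lambda_1),\qquad
x_4=x_1^\sharp,\qquad x_3=x_2^\sharp,\\
|\lambda_1|>|\lambda_5|\ge\dots\ge|\lambda_{2n}|.
\end{gathered}
\end{equation}
Write $q_1=\sum_ja_jx_j$ and $\omega_j=\lambda_j/\lambda_1$. Let $\cX_1$ be the range of
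$X_1=[x_1,x_2,x_3,x_4]$. For a subspace $\cK$, put
\[
\dist(\cX_1,\cK)=\max_{x\in\cX_1,\ \|x\|_2=1}\ \min_{v\in\cK}\|x-v\|_2 .
\]
Let $\Phi$ be the $4\times4$ matrix whose $i$-th row is
\[
\begin{bmatrix}a_i\omega_i^k&a_i\omega_i^{k-1}&
\ov a_{5-i}\,\omega_i^k&\ov a_{5-i}\,\omega_i^{k-1}\end{bmatrix}.
\]
Finally, put $E=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$,
$N=E\diag(1,\lambda_1/\ov\lambda_1)E^{-1}$ and
\[
C_1=\diag(a_1,a_2),\quad C_2=\diag(\ov a_4,\ov a_3),\quad
C_3=\diag(a_3,a_4),\quad C_4=\diag(\ov a_2,\ov a_1).
\]
When $a_1a_2\ne0$, define $\widehat\Phi=N-C_4^{-1}C_3NC_1^{-1}C_2$. For even $k$, the matrices
$\Phi$ and $\widehat\Phi$ are those of \cite{GLZ}.

\begin{theorem}\label{conv}
Let $\scrH$ be diagonalizable and satisfy \eqref{order}, with $\lambda_1$ neither real nor
purely imaginary. Let $k\ge2$, and assume that $a_1a_2\ne0$ and that $\widehat\Phi$ is
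nonsingular. Then $\Phi$ is nonsingular and
\begin{equation}\label{bound}
\dist(\cX_1,\cK_{2k+2}(\scrH,q_1))\le
\|\Phi^{-1}\|_2\,\|(X_1^HX_1)^{-1/2}\|_2\sum_{j=5}^{2n}c_j|a_j|\,|\omega_j|^{k-1},
\end{equation}
where $c_j=\sqrt{2(1+|\omega_j|^2)}<2$.
\end{theorem}

\begin{proof}
We have
\[
\Phi=\diag(\omega_1^k,\dots,\omega_4^k)
\begin{bmatrix}C_1&C_2\\C_3N&C_4N\end{bmatrix}\diag(E,E).
\]
The Schur complement of $C_1$ in the middle factor is $C_4\widehat\Phi$, so $\Phi$ is
nonsingular.

Put $F=\scrH/\lambda_1$ and $W(x)=[F^kx,\ F^{k-1}x,\ F^kx^\sharp,\ F^{k-1}x^\sharp]$. By
Lemma~\ref{sym}, the columns of $W(q_1)$ lie in $\cK_{2k+2}(\scrH,q_1)$. Since $W$ is additive
and $x_i^\sharp=x_{5-i}$ for $i\le4$,
\[
W(q_1)=X_1\Phi+Z,\qquad Z=\sum_{j=5}^{2n}W(a_jx_j).
\]
The vectors $x_j$ and $x_j^\sharp$ are unit eigenvectors of $F$ with eigenvalues of modulus
$|\omega_j|$. Hence $W(a_jx_j)$ has Frobenius norm $c_j|a_j||\omega_j|^{k-1}$, and $\|Z\|_2$ is
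at most the sum in \eqref{bound}. A unit vector $x=X_1b$ satisfies
$\|b\|_2\le\|(X_1^HX_1)^{-1/2}\|_2$ and
\[
W(q_1)\Phi^{-1}b-x=Z\Phi^{-1}b .
\]
Taking norms proves \eqref{bound}.\qed
\end{proof}

\begin{remark}
In \cite[Theorem~4.10]{GLZ}, the bound \eqref{bound} is stated for even $k$ with $\sqrt2$ in
place of every $c_j$. The proof there uses $\|z\|_1\le\sqrt2\|z\|_2$ for $z\in\C^4$, where the
correct constant is $2$. With that repair, the argument gives \eqref{bound} with $2$ in place
of $c_j$. The next section shows that no other argument can recover $\sqrt2$.
\end{remark}

\section{An Example}\label{sec:ex}

\begin{example}\label{ex}
Let $n=4$, $k=2$, $0<t<1$ and $\varepsilon>0$. Put $r=1/\sqrt2$, $\lambda=e^{\imath\pi/4}$ and
\[
A=\diag(r,-r,0,0),\qquad
B=\begin{bmatrix}0&r&0&0\\r&0&0&0\\0&0&t&0\\0&0&0&0\end{bmatrix}.
\]
The vectors
\begin{align*}
x_1&=r(e_1+\imath e_6),& x_2&=r(e_5+\imath e_2),& x_3&=\ov x_1,& x_4&=\ov x_2,\\
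x_5&=r(\ov\lambda e_3+\lambda e_7),& x_6&=\ov x_5,& x_7&=e_4,& x_8&=e_8
\end{align*}
are orthonormal in the Euclidean product. They are eigenvectors of $\scrH$ for
$\lambda,-\lambda,\ov\lambda,-\ov\lambda,\imath t,-\imath t,0,0$, in this order, and
\eqref{order} holds. Also $x_5^\sharp=x_5$ and $x_7^\sharp=x_8$. Take
\[
q_1=x_1+x_2+\varepsilon x_5+x_7,\qquad\text{so that}\qquad
q_1^\sharp=x_3+x_4+\varepsilon x_5+x_8 .
\]

\emph{The hypotheses hold.} Here $a_1a_2=1$ and $\widehat\Phi=N$ is nonsingular. The statement
in \cite{GLZ} also presumes $\ip{q_1}{q_1}=1$ and $k$ steps without breakdown. To check this,
let $p_j=\scrH^jq_1$. Since $\Gamma_0$ maps $x_1,x_2,x_5,x_7$ to $x_3,-x_4,-\imath x_6,x_7$,
\[
\ip{p_i}{p_j}=\begin{cases}1,&i=j=0,\\0,&\text{otherwise},\end{cases}\qquad
\ip{p_i^\sharp}{p_j}=\lambda^{i+j}\bigl((-1)^i-(-1)^j\bigr).
\]
These products show that the vectors
\[
u_1=p_0,\qquad u_2=\tfrac12p_1+\lambda u_1^\sharp,\qquad u_3=p_2-\lambda^3u_2^\sharp
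\]
satisfy $Q_6^H\Gamma_0Q_6=\diag(I_3,-I_3)$. They satisfy (a$_1$), (a$_2$) and (a$_3$) with
$(\tau_1,\tau_2,\tau_3)=(1,2,1)$. So the recurrence has $\beta_1=2$ and $\beta_2=\frac12$, and
it does not break down.

\emph{The right side of \eqref{bound}.} We have $X_1^HX_1=I_4$, and
\[
\Phi=\diag\left(\begin{bmatrix}1&1\\1&-1\end{bmatrix},
\begin{bmatrix}-1&-\imath\\-1&\imath\end{bmatrix}\right)
\]
satisfies $\Phi\Phi^H=2I_4$. Only $j=5$ contributes to the sum. The right side therefore equals
$c_5\,\varepsilon t/\sqrt2$.

\emph{The left side of \eqref{bound}.} Let $w=\sum_j\ov y_jx_j$, where
\begin{gather*}
y_{1,2}=\tfrac12(\imath t^2\pm\lambda t),\qquad
y_{3,4}=\tfrac12(-\imath t^2\pm\lambda^3t),\\
y_5=-1/\varepsilon,\qquad y_6=0,\qquad y_{7,8}=1\mp\imath t^2 .
\end{gather*}
With the convention $0^0=1$,
\begin{align*}
w^H\scrH^jq_1&=\lambda^j\bigl(y_1+(-1)^jy_2\bigr)-(\imath t)^j+0^jy_7,\\
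w^H\scrH^jq_1^\sharp&=\ov\lambda^{\,j}\bigl(y_3+(-1)^jy_4\bigr)-(\imath t)^j+0^jy_8 .
\end{align*}
Both expressions vanish for $j=0,1,2$, because $\lambda^2=\imath$. Thus $w^Hv=0$ for every
$v\in\cK_6(\scrH,q_1)$. Furthermore,
\[
\sum_{j=1}^4|y_j|^2=t^2+t^4,\qquad
\|w\|_2^2=\varepsilon^{-2}+2+t^2+3t^4<\varepsilon^{-2}+6 .
\]
Let $x\in\cX_1$ be the unit vector in the direction of $\sum_{j\le4}\ov y_jx_j$. Then
$\|x-v\|_2\ge|w^Hx|/\|w\|_2$ for every $v\in\cK_6(\scrH,q_1)$, and so
\begin{equation}\label{lower}
\dist(\cX_1,\cK_6(\scrH,q_1))\ge\varepsilon t\sqrt{\frac{1+t^2}{1+6\varepsilon^2}} .
\end{equation}
\end{example}

For $t=1/2$ and $\varepsilon=1/10$, the distance exceeds $0.054$, whereas the bound with the
constant $\sqrt2$ equals $0.05$. Hence \cite[Theorem~4.10]{GLZ} is false as stated. Letting
$\varepsilon\to0$ in \eqref{lower} shows that, for $k=2$ and each $t\in(0,1)$, the factor
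$c_5=\sqrt{2(1+t^2)}$ in \eqref{bound} cannot be lowered. Letting $t\to1$ then shows that $2$ is
the smallest constant that can replace all the $c_j$ in Theorem~\ref{conv}.

\section{Conclusions}\label{sec:con}

In the absence of breakdown, the \GQR\ factorization of the $\Pi$-Krylov matrix and the \GLan\
recurrence express the same relations modulo the subspaces $\cS_j$. This observation and the
two symmetries of $\scrH$ prove the decomposition theorem of \cite{GLZ} in full, along with its
converse and uniqueness. Under the spectral and nondegeneracy assumptions of
Section~\ref{sec:conv}, the convergence rate $|\lambda_5/\lambda_1|^{k-1}$ found in \cite{GLZ}
is valid, but the constant $\sqrt2$ must be enlarged. The factors $c_j<2$ suffice for every
$k\ge2$ and are optimal for $k=2$.

\end{document}
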